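\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vc}{vec}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}

\title{A Tracy--Widom Law for the Rearranged Sample Covariance Matrix and a Test of Kronecker Structure for High-dimensional Gaussian Matrix Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kronecker product covariance matrix has rank one after its entries are rearranged, so the second singular value of the rearranged sample covariance matrix is a natural statistic for testing this structure. We find its limiting law for $T$ Gaussian $p\times q$ matrices, with the rearrangement acting on symmetric matrices. We assume $p\asymp q$ and $p^{2/3+\varepsilon}\le T\le p^{1/\varepsilon}$, so that $T$ may be much smaller than either side of the data matrix. If the two Kronecker factors are within $p^{-1/3-\varepsilon}$ of the identity, the limit is the Tracy--Widom law, with an explicit correction to the Wishart centering. For the unnormalized singular value, the exponent $2/3$ cannot be lowered. Whitening with a vanishing fraction of the sample then gives a test whose asymptotic size is exact for arbitrary unknown positive definite factors. If the whitened covariance is close to the identity, the test is consistent once the second Kronecker component exceeds an explicit threshold.
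\end{abstract}

\section{Introduction}
Statistical methods for matrix-valued observations commonly assume that the covariance splits into a row factor and a column factor. For independent, centered Gaussian $p\times q$ matrices, this is the model
\begin{equation}\label{model}
Y_t=UX_tV',\qquad UU'=\Sigma_U,\quad VV'=\Sigma_V\qquad(t=1,\dots,T),
\end{equation}
where $X_t$ has independent standard normal entries. Equivalently, $\vc(Y_t)$ has covariance $\Sigma_V\otimes\Sigma_U$. The model is most useful when $T$ is far below $pq$, which is also when it is hardest to check.

Van Loan and Pitsianis (1993) observed that a permutation of the entries turns a Kronecker product into a matrix of rank one. Let $\mathbb S_p$ be the space of symmetric $p\times p$ matrices with the Frobenius inner product. The rearranged population and sample covariance matrices are the linear maps from $\mathbb S_q$ to $\mathbb S_p$ given by
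\begin{equation}\label{R}
R(B)=\E(Y_1BY_1'),\qquad \hat R(B)=T^{-1}\sum_{t=1}^TY_tBY_t'.
\end{equation}
Under (\ref{model}), $R(B)=\tr(\Sigma_VB)\Sigma_U$. A large second singular value of $\hat R$ is therefore evidence against the model. This paper determines how large it has to be.

For fixed $p$ and $q$, one can use the likelihood ratio test of Lu and Zimmerman (2005), the test of Virta and Matsuda (2026) for elliptical data, or the rank test of Guggenberger, Kleibergen and Mavroeidis (2023), which is based on the rearrangement. In high dimensions, Yu, Xie and Zhou (2023) take (\ref{model}) as given and test a specified value of one factor. They suggest testing the model itself through edge eigenvalues of a reshaped sample covariance matrix, and they name the missing limit law as the obstacle to extending the rank test to high dimensions. Their reshaped matrix is the compression of $\hat R$ to diagonal matrices; we work with all of $\hat R$, as the rank test does. High-dimensional tests have since been proposed by Sung and Hoff (2025) and by Masak, Mayrhofer and Radoji\v ci\'c (2026). Sung and Hoff whiten by the Kronecker maximum likelihood estimator, which permits exact calibration by simulation. Their limit theorems require $T\asymp pq$, and they use the rearrangement through the sum of its squared singular values.

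The matrix $\hat R$ also appears in Kronecker product expansions of covariance matrices (Tsiligkaridis and Hero, 2013). Its complex analogues appear in quantum information as realigned random states and as random channels. Limiting spectral distributions are found in Aubrun and Nechita (2012) and Lancien, Oliveira Santos and Youssef (2023). Bounds and first-order limits for the spectral gap of such models are given by Hastings (2007), Gonz\'alez-Guill\'en, Junge and Nechita (2018) and Lancien and Youssef (2023); see also Brailovskaya and van Handel (2024). These results do not reach the relative scale $p^{-4/3}$ on which the edge fluctuates. The difficulty is that $\hat R$ has order $p^4$ entries, built from only $Tpq$ random variables, and each of its summands has full rank.

Our first contribution is the limit law. For $p\asymp q$, for $T$ between $p^{2/3+\varepsilon}$ and a fixed power of $p$, and for factors within $p^{-1/3-\varepsilon}$ of the identity, the edge of $\hat R$ has Tracy--Widom fluctuations around an explicit center. The conclusion fails when $T=o(p^{2/3})$. The corrected center and the threshold have counterparts for sparse random matrices (Lee and Schnelli, 2018; Huang, Landon and Yau, 2020), with $T$ in the role of the degree.

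The second contribution is a test of (\ref{model}) with Tracy--Widom critical values in the same range of dimensions. It needs no sparsity of the factors and no bound on their condition numbers. The third contribution is an estimate for the change of a resolvent when one observation is added. It shows that the resolvent remains small in several reshaped operator norms, and these bounds take the place of independence between entries.

Section \ref{s:test} describes the test and Section \ref{s:edge} states the limit law. Section \ref{s:size} treats sizes and powers, and Section \ref{s:disc} lists what remains open. All proofs are in the supplementary material.

\section{Testing procedure}\label{s:test}
We observe independent, identically distributed, centered Gaussian matrices and test
\[
H_0:\ \text{(\ref{model}) holds for some }\Sigma_U>0\text{ and }\Sigma_V>0.
\]
The sample is divided into $Y_1,\dots,Y_T$ and a pilot sample of size $T_0=\lceil T/\log p\rceil$. Put
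\[
P=\frac{p(p+1)}2-1,\qquad Q=\frac{q(q+1)}2-1,\qquad
\sigma=(P^{1/2}+Q^{1/2})(P^{-1/2}+Q^{-1/2})^{1/3}.
\]
Here $\sigma$ is the scale of the largest eigenvalue of a Wishart matrix with dimensions $P$ and $Q$ (Johnstone, 2001). Whitening by the pilot sample leaves an error that can move the edge by much more than $\sigma$. We correct for it with two linear spectral statistics of each marginal sample covariance matrix, of the kind studied by Yu, Xie and Zhou (2023).

\begin{algo}[Test of $H_0$]\label{alg}\leavevmode
\begin{enumerate}
\item Compute the maximum likelihood estimators $\hat\Sigma_U,\hat\Sigma_V$ from the pilot sample.
\item Let $\tilde Y_t=\hat c\,\hat\Sigma_U^{-1/2}Y_t\hat\Sigma_V^{-1/2}$, where $\hat c>0$ is chosen so that $\sum_t\|\tilde Y_t\|_F^2=Tpq$.
\item Form $\hat R$ from $\{\tilde Y_t\}$ and let $\hat\lambda_2$ be the second largest eigenvalue of $(T/2)\hat R\hat R'$.
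\item For $j=2,3$, compute
\[
\hat u_j=\frac1p\tr\Big(\frac1{Tq}\sum_t\tilde Y_t\tilde Y_t'-I\Big)^j,\qquad
\hat v_j=\frac1q\tr\Big(\frac1{Tp}\sum_t\tilde Y_t'\tilde Y_t-I\Big)^j,
\]
and set
\[
\hat\mu=(P^{1/2}+Q^{1/2})^2\Big(1-\frac1T+\frac qp\hat u_2+\frac{q^2}{p^2}\hat u_3+\frac pq\hat v_2+\frac{p^2}{q^2}\hat v_3\Big)^2.
\]
\item Return the P-value $1-F_{\rm TW}(\mathcal T)$, where $\mathcal T=(\hat\lambda_2-\hat\mu)/\sigma$ and $F_{\rm TW}$ is the Tracy--Widom distribution function of type 1.
\end{enumerate}
\end{algo}

\section{Edge eigenvalues}\label{s:edge}
The following condition describes the data after whitening. All limits are taken as $p\to\infty$.

\begin{condition}\label{c1}
Model (\ref{model}) holds, and for some constant $\tau>0$,
\begin{enumerate}
\item $\tau\le p/q\le\tau^{-1}$ and $p^{2/3+2\tau}\le T\le p^{1/\tau}$;
\item $\tr\Sigma_U=p$, $\tr\Sigma_V=q$ and $\|\Sigma_U-I\|+\|\Sigma_V-I\|\le p^{-1/3-\tau}$.
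\end{enumerate}
\end{condition}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(T/2)\hat R\hat R'$, with $\hat R$ as in (\ref{R}). Write $u_j=p^{-1}\tr(\Sigma_U-I)^j$ and $v_j=q^{-1}\tr(\Sigma_V-I)^j$, and define
\begin{equation}\label{mu}
\mu=(P^{1/2}+Q^{1/2})^2\Big(1+\frac1T+\frac qpu_2+\frac{q^2}{p^2}u_3+\frac pqv_2+\frac{p^2}{q^2}v_3\Big)^2.
\end{equation}

\begin{theorem}[Edge eigenvalues]\label{main}
Under Condition \ref{c1}, for every real $x$,
\[
\Pr\{(\lambda_2-\mu)/\sigma\le x\}\longrightarrow F_{\rm TW}(x).
\]
More generally, for fixed $j_0$ the vector $\{(\lambda_{1+j}-\mu)/\sigma\}_{j\le j_0}$ has the same limiting law as the $j_0$ largest rescaled eigenvalues of the Gaussian orthogonal ensemble.
\end{theorem}

Since $\sigma/\mu\asymp p^{-4/3}$, the term $1/T$ in (\ref{mu}) cannot be dropped unless $T\gg p^{4/3}$. The next result shows that the exponent $2/3$ in Condition \ref{c1} is optimal for Theorem \ref{main}.

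\begin{theorem}[Smaller samples]\label{sharp}
Suppose that (\ref{model}) holds with $\Sigma_U=I$ and $\Sigma_V=I$, that $p\asymp q$, and that $T=o(p^{2/3})$. For any positive constants $\mu_p$, we have $p^{4/3}|\lambda_2/\mu_p-1|\to\infty$ in probability.
\end{theorem}

\section{Sizes and powers of the testing procedure}\label{s:size}
\subsection{Estimating unknown parameters}
The estimators $\hat u_2$ and $\hat v_2$ have leading biases $p/(Tq)$ and $q/(Tp)$. This explains why $1/T$ has opposite signs in $\mu$ and $\hat\mu$.

\begin{lemma}\label{est}
Assume Condition \ref{c1} and run Steps 2--4 of Algorithm \ref{alg} with identity matrices in place of $\hat\Sigma_U,\hat\Sigma_V$. Then $\hat\lambda_2-\lambda_2=o_p(\sigma)$ and $\hat\mu-\mu=o_p(\sigma)$.
\end{lemma}

\subsection{Sizes and powers}
\begin{theorem}[Null hypothesis]\label{null}
Let the dimensions satisfy part 1 of Condition \ref{c1}. Under $H_0$, we have $\Pr(\mathcal T\le x)\to F_{\rm TW}(x)$ for every $x$, uniformly over all positive definite $\Sigma_U$ and $\Sigma_V$.
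\end{theorem}

To describe the power, condition on the pilot sample. Let $\Omega$ be the covariance matrix of $\vc(\hat\Sigma_U^{-1/2}Y_1\hat\Sigma_V^{-1/2})$, scaled to have trace $pq$, and let $\vartheta$ be the second singular value of its rearrangement $R$. Under $H_0$, $\vartheta=0$.

\begin{theorem}[Alternative hypothesis]\label{alt}
Let the dimensions satisfy part 1 of Condition \ref{c1}. If $\|\Omega-I\|\to0$ and $\liminf T\vartheta^2/(pq)>1$, then $\mathcal T\to\infty$ in probability, conditionally on the pilot sample.
\end{theorem}

For example, let $\Omega=I+h\,B\otimes A$, where $A$ and $B$ are symmetric and traceless, have bounded norms, and satisfy $\tr A^2=p$ and $\tr B^2=q$. The assumptions hold when $h\to0$ and $\liminf Th^2>1$.

\section{Discussion}\label{s:disc}
Our proof uses the invariance of $X_t$ under rotations on both sides, so it does not cover general independent entries. The map $\hat R$ does not see components $B\otimes A$ in which both matrices are antisymmetric. Theorem \ref{sharp} rests on the fluctuation of the overall scale of the data, which Step 2 of the algorithm removes, so the test itself may remain valid for smaller $T$. We also leave open the edge law for unwhitened data with general factors, and the edge law for the compression of $\hat R$ to diagonal matrices.

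\section{Supplementary material}
Section \ref{a:out} sets up the proof of Theorem \ref{main}. Section \ref{a:one} studies the addition of one observation, Section \ref{a:flow} follows the resolvent through the whole sample, and Section \ref{a:tw} completes the proof. Section \ref{a:rest} proves the remaining results.

We assume without loss of generality that $p\le q$ and $\tau\le1/12$. Put $n=p+q$. Let $\delta$ be $\tau$ divided by a sufficiently large absolute constant; in exponents $C\delta$, the constant $C$ is absolute. An event has \emph{high probability} if its complement has probability $O(p^{-C})$ for every $C$. We write $X\prec a$ if $|X|\le p^{c}a$ with high probability for every $c>0$. The transpose and the adjoint are $A'$ and $A^*$, and $\im A=(A-A^*)/(2i)$.

Two matrix inequalities will be used. Put $v(Y)^2=\|\E YY^*\|+\|\E Y^*Y\|$. Suppose that matrix martingale differences $Y_j$ satisfy $\|Y_j\|\prec a$ and, conditionally on the past, $v(Y_j)\le v_j$. Suppose that their number, dimension and norms are polynomially bounded. The Freedman inequality (Tropp, 2011), after truncation, gives
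\begin{equation}\label{freed}
\max_k\Big\|\sum_{j\le k}Y_j\Big\|\prec a+\Big(\sum_jv_j^2\Big)^{1/2}.
\end{equation}
Next, let $S$ be a sum of independent centered symmetric matrices of polynomial dimension and norm at most $a\le1$. Suppose that $\|\E S^2\|\le C$ and $\E(x'Sy)^2\le Cp^{-2}$ for unit vectors $x,y$. If $S_g$ is centered Gaussian with the same covariance and $S_0$ is deterministic and symmetric, Brailovskaya and van Handel (2024, Corollary 2.7) show that
\begin{equation}\label{bvh}
\|S_0+S\|-\E\|S_0+S_g\|\prec p^{-1}+a^{1/3}.
\end{equation}

\appendix
\section{Outline of the proof}\label{a:out}
\subsection{Linearization}
Put $N=(PQ)^{1/2}\asymp p^2$, $\kappa=(P/Q)^{1/2}$ and $E_0=\kappa^{1/2}+\kappa^{-1/2}$. Operators act on the complexification of $\mathbb S_p\oplus\mathbb S_q$ and have blocks $A_{\alpha\alpha'}$, where $\alpha,\alpha'\in\{1,2\}$. A pair $w=(w_1,w_2)$ also denotes the operator that multiplies block $\alpha$ by $w_\alpha$. Let $e_1=p^{-1/2}I_p$ and $e_2=q^{-1/2}I_q$. Let $\Pi_\alpha$ be the projection onto the traceless matrices in block $\alpha$, and set
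\[
\Pi=\Pi_1+\Pi_2,\qquad \av A=(P^{-1}\tr\Pi_1A,\ Q^{-1}\tr\Pi_2A).
\]

Let $Z_j$ be the symmetric operator with zero diagonal blocks whose off-diagonal block is $B\mapsto(2N)^{-1/2}X_jBX_j'$, with its $(e_1,e_2)$ entry replaced by zero. By Wick's formula, the other entries of this block are centered and uncorrelated, with variance $1/N$. Let $D$ have diagonal blocks $B\mapsto\Sigma_U^{-1}B\Sigma_U^{-1}$ and $B\mapsto\Sigma_V^{-1}B\Sigma_V^{-1}$. By invariance we may take $U=\Sigma_U^{1/2}$ and $V=\Sigma_V^{1/2}$. The numbers $(\lambda_j/N)^{1/2}$ are then the largest eigenvalues of $D^{-1/2}HD^{-1/2}$, where
\[
H=\beta(e_1e_2'+e_2e_1')+T^{-1/2}\sum_{j\le T}Z_j,\qquad \beta=\{Tpq/(2N)\}^{1/2}+O_p(p^{-1}).
\]
The sum has bounded norm by (\ref{bvh}). Hence a unit vector $x$ with $Hx=\lambda Dx$ and $\lambda=O(1)$ satisfies $e_\alpha'x=O(\beta^{-1})$, and $\partial\lambda/\partial\beta=O(\beta^{-2})$. Replacing $\beta$ by its mean thus moves the bounded eigenvalues by $o_p(p^{-4/3})$.

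From now on $\beta\asymp T^{1/2}$ is deterministic, and $D$ may be any real symmetric block diagonal operator with $\|D-I\|\le Cp^{-1/3-\tau}$. We use three scales,
\[
\rho_0=p^{-2/3+\delta},\qquad r=p^{-2/3+10\delta},\qquad t_0\asymp p^{-2/3+20\delta},
\]
with $Tt_0$ an integer. Call weights $\theta_1,\dots,\theta_J$ \emph{admissible} if $p^{-C}\le\theta_j^2\le1/T$, $\sum_j\theta_j^2=1$, and the squares different from $1/T$ sum to at most $t_0$. Write
\[
H_k=\beta(e_1e_2'+e_2e_1')+\sum_{j\le k}\theta_jZ_j,\qquad s_k=\sum_{j>k}\theta_j^2.
\]

The proof follows the usual three steps of edge universality. We first locate the edge of $H_k$. We then replace a fraction $t_0$ of the observations by a Gaussian matrix. Finally we apply the relaxation theorem of Ding and Yang (2022a), which builds on Landon and Yau (2017). Most of the work lies in the first step.

\subsection{The deterministic edge}
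For $m\in\mathbb C^2$ define $\cS(m)=(\kappa^{-1}m_2,\kappa m_1)$ and $\cR(m)=(1+2m_1m_2/T)\cS(m)$. Consider the equation
\begin{equation}\label{dyson}
m=\av M,\qquad M=-\{zD+\cR(m)\}^{-1}.
\end{equation}

\begin{lemma}\label{fold}
There are a real number $E=E_0+o(1)$ and a bounded analytic function $m(\zeta)$ on a fixed disc around zero, real for real $\zeta$, which solve (\ref{dyson}) with $z=z(\zeta)=E+E_0\zeta^2/2$. They satisfy
\[
m(0)=-(\kappa^{-1/2},\kappa^{1/2})+o(1),\qquad \partial_\zeta m(0)=(\kappa^{-1},\kappa)+o(1).
\]
For the operator $D$ built from $\Sigma_U$ and $\Sigma_V$, we have $NE^2=\mu+o(\sigma)$.
\end{lemma}

\begin{proof}
For $D=I$ and $T=\infty$, the equation reads $z+\cS(m)_\alpha+1/m_\alpha=0$. It holds at $z=E_0$ and $m=-(\kappa^{-1/2},\kappa^{1/2})$. The derivative in $m$ at this point has kernel spanned by $(\kappa^{-1},\kappa)$ and left kernel spanned by $(1,1)$. The derivative in $(m_2,z)$ is invertible, so the solutions form an analytic curve. If $m$ moves along it by $\zeta(\kappa^{-1},\kappa)+O(\zeta^2)$, adding the two equations gives $z-E_0=E_0\zeta^2/2+O(\zeta^3)$. This nondegenerate minimum persists under small analytic perturbations, which proves the first claims. A perturbation $(f_1,f_2)$ of the equations moves the minimum value by $-(f_1+f_2)/2$, evaluated at the unperturbed point, up to a quadratic error.

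Put $\gamma=p^{-1/3-\tau}$ and ignore terms $O(\gamma^4+\gamma^2/p+p^{-2})=o(p^{-4/3})$. The trace of $B\mapsto SBS$ on $\mathbb S_p$ is $\{(\tr S)^2+\tr S^2\}/2$. Hence $b_j=\av{(D^{-1}-I)^j}_1$ equals $0$, $2u_2$ and $2u_3$ for $j=1,2,3$. With respect to $\av\cdot_1$, the operator $D-I$ has mean $b_2-b_3$, variance $b_2-2b_3$ and third central moment $-b_3$. Expanding $-1/\av M_1$, and writing $h=E_0\kappa^{-1/2}=1+\kappa^{-1}$, gives
\[
f_1=E_0\{b_2-b_3-h(b_2-2b_3)-h^2b_3\}-\frac{2}{T\kappa^{1/2}}
=-2E_0\Big(\frac{u_2}\kappa+\frac{u_3}{\kappa^2}\Big)-\frac2{T\kappa^{1/2}}.
\]
The formula for $f_2$ has $v_j$ and $\kappa^{-1}$ in place of $u_j$ and $\kappa$. Since $\kappa=p/q+O(p^{-1})$, the last claim follows.
\end{proof}

We write $M(\zeta)$ for the corresponding operator in (\ref{dyson}), and put $m_*=m(0)$ and $M_*=M(0)$.

\section{Adding one observation}\label{a:one}
Fix one observation $X$ with weight $\theta$, and put $\eps=\theta p^{1/3}\le p^{-\tau}$. Write $X=O_1X^0O_2'$, where $O_1,O_2$ are independent Haar orthogonal matrices, independent of the diagonal matrix $X^0$. With high probability $\|X^0\|\le Cp^{1/2}$. Unless stated otherwise, Sections \ref{a:one} and \ref{a:flow} are conditional on the singular values.

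\subsection{Resummation}
The ordinary resolvent expansion in $\theta Z$ diverges near the edge. We resum it as in the coherent potential method of Soven (1967).

A \emph{letter} is a matrix $L=O_\alpha L^0O_{\alpha'}'$, where $L^0$ is deterministic and $\|L^0\|\le1$. It is \emph{square} if $\alpha=\alpha'$, and then we also require $\tr L=0$. We extend $Z$ and $\Pi$ to nonsymmetric matrices by the same formulas, and write $L\otimes\tilde L$ for the map $B\mapsto LB\tilde L'$. A \emph{single insertion} is $\theta^2L\otimes I$ or $\theta^2I\otimes L$, with $L$ square. An \emph{ordinary insertion} is one of
\begin{gather*}
\theta L\otimes\tilde L\ \text{ (letters not square)},\qquad \theta^2L\otimes\tilde L\ \text{ (square letters)},\qquad \theta p^{-1}I\otimes I,\\
\theta p^{-1}\vc(L)\vc(\tilde L)'\ \text{ (each of $L,\tilde L$ a square letter or an identity)}.
\end{gather*}
Here $I$ is $I_p$ or $I_q$. The \emph{weight} of such an operator is its coefficient times $p^{-1/2}$ for each letter. Thus a single insertion has weight $(\theta/p)\eps p^{1/6}$. An ordinary insertion has weight at most $\theta/p$, with a further factor $p^{-1/6}$ to spare for each square letter. A \emph{combination} is a linear combination whose coefficients have bounded absolute sum.

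\begin{lemma}\label{resum}
For bounded $m\in\mathbb C^2$ there is a pair $w(m)=O(\theta^2)$, analytic in $m$, real for real $m$, and determined by $X^0$, with the following properties. Put
\[
\Gamma=\theta Z+w(m),\qquad F=\Gamma(I+m\Pi\Gamma)^{-1}.
\]
Then $F=F^o+F^s$, where $F^o$ and $F^s$ are combinations of ordinary and of single insertions, and $\av{F^o}=\av{F^s}=0$. The terms of $F^o-\theta Z$ have total weight $O(\theta^2/p)$. The operator $\E F$ acts only on the span of $e_1,e_2$ and has norm $O(\theta^2)$. Finally, with high probability over the singular values, uniformly in $j$, $k$ and bounded $m$,
\begin{equation}\label{counter}
|w_j(m)-\theta_j^2\cR(m)|\le\theta_j^2p^{-2/3-\tau},\qquad
\Big|\sum_{j\le k}\{w_j(m)-\theta_j^2\cR(m)\}\Big|\le p^{-4/3-\tau/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $w=O(\theta^2)$ we have $\av F=w+O(\theta^2)$, with derivative $I+O(\theta)$ in $w$. Define $w(m)$ by $\av F=0$, using the contraction principle. The two traceless spaces are inequivalent, nontrivial, irreducible representations of $O(p)\times O(q)$. Schur's lemma and $e_1'Ze_2=0$ give the claim about $\E F$.

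Combinations of $L\otimes\tilde L$ and $p^{-1}\vc(L)\vc(\tilde L)'$, without the trace restriction, are closed under products and include $Z$ and $\Pi$. By the Neumann series, $F-\theta Z$ is $\theta^2$ times such a combination. Split each square matrix into its traceless and scalar parts, and symmetrize in the two tensor factors. For square letters, $\av{L\otimes I}=0$ and $\av{L\otimes\tilde L}=O(p^{-1})$, while the rank one terms contribute $O(p^{-2})$. Since $\av F=\av Z=0$, the coefficients of $I\otimes I$ are $O(\theta^2/p)$. This gives the decomposition.

The function $w$ is even in $\theta$. Put $\chi=N\|\Pi_1Z\Pi_2\|_F^2/(PQ)$. Expanding $\av F=0$ to fourth order gives
\[
w(m)_1=\theta^2\chi\kappa^{-1}m_2+\theta^4m_1m_2^2\big\{\av{(\Pi Z\Pi)^4}_1-\chi^2\kappa^{-2}-\chi^2\big\}+O(\theta^6),
\]
and symmetrically for the second component. Unconditionally, $\E\chi=1$. Up to bounded rank, $\Pi_1Z\Pi_2$ is $(2N)^{-1/2}X\otimes X$. Concentration of the first two Wishart moments therefore gives $\chi-1\prec p^{-1}$ and $\av{(\Pi Z\Pi)^4}_1-(1+\kappa^{-1})^2\prec p^{-1}$. The braces thus equal $2\kappa^{-1}$ up to $O_\prec(p^{-1})$, and the first bound in (\ref{counter}) follows. By independence of the $\chi_j$, the sum in (\ref{counter}) is $O_\prec(T^{-1/2}p^{-1}+t_0/T+T^{-2})$.
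\end{proof}

Let $G=m\Pi+A$ and $G^+=(G^{-1}+\Gamma)^{-1}$. The operator $\mathcal W=\Gamma-\Gamma G^+\Gamma$ satisfies $G^+-G=-G\mathcal WG$ and $\mathcal W=\Gamma-\Gamma G\mathcal W$. Hence $\mathcal W=F-FA\mathcal W$, and for every $l_0$,
\begin{equation}\label{expand}
G^+-G=\sum_{l=1}^{l_0}(-1)^lGF(AF)^{l-1}G-G(-FA)^{l_0}\mathcal WG.
\end{equation}

\subsection{Reshaped norms}
Each block of an operator $A$ on $\mathbb S_p\oplus\mathbb S_q$ can be written as $\sum_i\vc(f_i)\vc(g_i)'$, with symmetric matrices $f_i,g_i$. Consider the linear maps $\phi$ that send $A$ to one of
\[
\sum_if_i\otimes g_i,\qquad\sum_if_ig_i,\qquad\sum_if_i\tr g_i,\qquad\sum_ig_i\tr f_i,\qquad\sum_i\tr f_i\tr g_i
\]
for one of its blocks. The second map, the partial trace, is used only for diagonal blocks. Let $[A]=\max_\phi\|\phi(A)\|$. The inequality $\|\sum a_ib_i\|^2\le\|\sum a_ia_i^*\|\,\|\sum b_i^*b_i\|$ shows that $[AA^*]$ is the largest of the numbers $\|\sum f_if_i^*\|$ and $\sum|\tr f_i|^2$, where $f_i$ runs over the columns of a block row of $A$. In particular, $[\cdot]$ is monotone on positive operators. The same inequality gives
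\begin{equation}\label{cs}
[A_1BA_2]\le[A_1A_1^*]^{1/2}\|B\|\,[A_2^*A_2]^{1/2},\qquad [A]\le n\|A\|.
\end{equation}
We also have $[A^*]=[A']=[A]$ and $|e_\alpha'Ae_{\alpha'}|\le[A]/p$. Call $A=A'$ \emph{$K$-regular} if
\[
\|A\|_F+\max_\alpha|\tr A_{\alpha\alpha}|\le Kp^{4/3},\qquad[AA^*]^{1/2}\le Kp,\qquad[A]\le Kp^{2/3}.
\]

\subsection{Bounds for chains}
A \emph{chain} is a product $\cC=F_1AF_2\cdots AF_l$ with $F_i\in\{F^o,F^s\}$ and $l$ fixed. Let $l_1$ be the number of factors $F^s$. In the next lemma, all operators other than the $F_i$ are deterministic.

\begin{lemma}\label{chain}
Let $A$ be $K$-regular and $G=m\Pi+A$, with $m$ bounded.
\begin{enumerate}
\item[(a)] If $\|B_0\|_F,\|B_1\|_F\le b$ and $[B_0^*B_0],[B_1B_1^*]\le b^2p^{-2/3}$, then
\[
|\tr(B_0\cC B_1)|+\|B_0\cC B_1\|_F\prec b^2p^{-4/3}K^{l-1}\eps^l(\eps p^{-1/6})^{l_1}.
\]
\item[(b)] If $K\le1$, if $B_0=B_1=G$ satisfy the assumptions of (a), and if $g=\|G\|+[GG^*]^{1/2}$, then
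\[
v(G\cC G)\le Cgb\,p^{-4/3}\eps^l,\qquad\|\E G\cC G\|\le Cg^2p^{-4/3}\eps^l.
\]
\item[(c)] If $K\le1$, $Y=\phi(G\cC G)$ and $h=[AA^*]^{1/2}+p^{1/2}+\theta p$, then
\[
\|Y\|\prec\theta p,\qquad v(Y)\le C\theta(h+K^2p^{2/3}).
\]
For $l\ge2$, also $\|\E Y\|\le C\theta^2(p^{-2/3}h^2+K^2p^{2/3})$.
\item[(d)] Put $\|B\|_\star=\|B\|_F+p^{1/2}[B]+\max_\alpha|\tr B_{\alpha\alpha}|$. If $F_i$ is a sum of multiples of insertions with total weight $\omega_i$, then $\tr(B_1F_1\cdots B_lF_l)\prec\prod_i\omega_i\|B_i\|_\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the triangle inequality we may replace each $F_i$ by one insertion. Bounds with $\prec$ follow from bounds on all even moments. For $\|Y\|$ in (c), we use $\E\|Y\|^{2k}\le n^2\|\E(YY^*)^k\|$. Each expectation then involves finitely many copies of the chain or of its conjugate.

\medskip\noindent\textbf{Step 1: integration over $O_1$ and $O_2$.}
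Regard each block of a deterministic operator as a \emph{vertex} with two sides, each carrying two indices, called legs. Each letter also has two legs. Suppose that there are $k$ letters. The Weingarten formula (Collins and \'Sniady, 2006) writes the expectation as a sum over pairings $\pi$ of the legs of the letters, in which paired legs belong to the same $O_\alpha$. The term for $\pi$ is a coefficient $c_\pi$ times the contraction of the vertices obtained by deleting the letters and joining legs according to $\pi$. Moreover,
\[
|c_\pi|\le C\sum_{\pi'}p^{-k-d(\pi,\pi')}|\tr_{\pi'}|.
\]
Here $d(\pi,\pi')$ is the least number of transpositions that turn $\pi$ into $\pi'$. A pairing $\pi'$ arranges the letters in cycles, and $\tr_{\pi'}$ is the product of the traces along them.

Let $\ell(\pi)$ count the cycles with at least two letters. Square letters are traceless, so $|\tr_{\pi'}|\le n^{\ell(\pi')}$. A transposition changes $\ell$ by at most one. Therefore $|c_\pi|\le Cp^{-k+\ell(\pi)}$. In other words, a pairing costs the product of the weights of the insertions, times
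\begin{equation}\label{cycle}
p^{-1/2}\text{ for each cycle of length one},\qquad p^{-(j-2)/2}\text{ for each cycle of length }j\ge2.
\end{equation}

\medskip\noindent\textbf{Step 2: bounding a contraction.}
Place the vertices on a line, one chain after another, each chain in its own order or in the reverse order. Uncontracted row indices point left and uncontracted column indices point right. Contract first the loops, that is, the edges with both ends at one vertex. Each vertex is then a linear map from its legs pointing right to its legs pointing left. The contraction is a composition of these maps tensored with identities, so its norm is at most the product of their norms. This device is used for graph sums by Mingo and Speicher (2012). Each such norm is at most $C\|B\|_\star$, which already proves (d).

Call a side \emph{closed} if its two legs are joined to each other. Call it \emph{mixed} if one leg points left of this side and the other points right of it. A mixed side is \emph{defective} if a loop joins it to the opposite side of its vertex and that side is not mixed. For a vertex $A$ inside a chain, the norm is at most
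\begin{itemize}
\item $[A]\le Kp^{2/3}$, if both sides are mixed;
\item $[AA^*]^{1/2}+[A]\le2Kp$, if exactly one side is mixed and it is not defective;
\item $n^{1/2}[A]\le CKp^{7/6}$, if one side is defective;
\item $C\|A\|_\star\le CKp^{4/3}$ in all other cases.
\end{itemize}
Thus the bound is $CKp^{4/3}$, with a gain $p^{-1/3}$ for each mixed side, reduced to $p^{-1/6}$ if that side is defective.

The two vertices that enclose a chain are its \emph{ends}. Say that an end has \emph{size} $b$ if its norm is at most $Cb$, and at most $Cbp^{-1/3}$ when its side facing the chain is mixed. That side is never defective, because no letter touches the outer side.

\medskip\noindent\textbf{Step 3: each single insertion gains $p^{-1/3}$.}
Call the letter of a single insertion a single letter. The identity factor of that insertion joins the two neighboring vertices directly. Suppose that a single letter is the leftmost letter of a cycle of length $j\ge2$. The side immediately to its right then has the direct edge pointing left and its other leg pointing right, so it is mixed. Likewise, a rightmost single letter makes the side immediately to its left mixed. Different letters give different sides. Combine these gains with (\ref{cycle}), one cycle at a time, counting powers of $p^{-1}$.
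\begin{itemize}
\item A cycle of length one gains $1/2$.
\item If all $j\ge2$ letters are single, neither of the two mixed sides is defective. Indeed, a loop would lead to another single insertion, whose direct edge makes the opposite side mixed too. The gain is $2/3+(j-2)/2\ge j/3$.
\item If $j\ge4$ and some letter is not single, the gain is $(j-2)/2\ge(j-1)/3$.
\item If $j=3$ and one letter is single, the gain is $1/2$. If exactly two are single, one of them is leftmost or rightmost, and the gain is at least $1/2+1/6=2/3$.
\item If $j=2$ and exactly one letter is single, it gives a mixed side and gains at least $1/6$. The other letter is square and belongs to an ordinary insertion, which has another $1/6$ to spare.
\end{itemize}
In each case the gain is at least $1/3$ per single letter. A chain with ends of sizes $b_0,b_1$ therefore contributes at most
\begin{equation}\label{perchain}
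Cb_0b_1(Kp^{4/3})^{l-1}(\theta/p)^l(\eps p^{1/6}p^{-1/3})^{l_1}=Cb_0b_1p^{-4/3}K^{l-1}\eps^l(\eps p^{-1/6})^{l_1}.
\end{equation}

\medskip\noindent\textbf{Step 4: parts (a) and (b).}
Here the two outer legs of each end point in the same direction, so the ends have size $b$. This proves (a). In $\E Y$, $\E YY^*$ and $\E Y^*Y$, with $Y=G\cC G$, consider the first vertex on the line. Its outer legs point left, and its inner legs either both point right or are joined. Its norm is at most $g$. The same holds for the last vertex, which proves (b).

\medskip\noindent\textbf{Step 5: part (c).}
Split each end into $A$ and $m\Pi$. By the definition of $\phi$, every outer side is now mixed or closed. An end $A$ has size $Kp$. If it is the first or last vertex, its inner side is not mixed. Its size is then $[AA^*]^{1/2}$ when the outer side is mixed, and $[AA^*]^{1/2}+[A]$ when the outer side is closed.

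An end $\Pi$ vanishes if its outer side is closed. Otherwise write $\Pi=I-\sum_\alpha e_\alpha e_\alpha'$. The product of $e_\alpha e_\alpha'$ and an insertion is a combination of ordinary insertions. We may therefore take the end to be $I\otimes I$, up to an exchange of its legs. We claim that (\ref{perchain}) holds with size $p$ for this end, and with size $p^{1/2}+\theta p$ if it is first or last. Each identity factor has norm $1$ if its two legs point in opposite directions, and norm at most $n^{1/2}$ otherwise. In the first or last position, one of the two has norm $1$. This proves the claim next to an ordinary insertion, where Step 3 asks for no gain from the end.

Next to a single insertion, we give up the gain of that insertion and charge its factor $\eps p^{1/6}$ to the end. If one identity has norm $1$, the resulting size is $\eps p^{2/3}=\theta p$. If neither does, and $l\ge2$, delete the identity vertex on the direct edge and merge its two edges. This saves $n^{1/2}$ and reverses one leg of the neighboring vertex $A$. That leg lies on a side whose gain we gave up. The opposite side may become defective, at a cost $p^{1/6}$. The size is then $\eps p^{5/6}\le p$. In these cases the charged insertion is not counted in $l_1$.

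It remains to treat one single insertion with $l=1$. If both ends are identities, or if the letter lies on an uncontracted leg of an identity end, then $\|Y\|\le C\theta^2p$ directly, which is enough. Otherwise the direct edge lies on the uncontracted leg, and its identity has norm $1$. This proves the claim.

All ends have size $p$, so (\ref{perchain}) gives $\|Y\|\prec\theta p$. For $\E Y$, both ends have size $h+Kp^{2/3}$. For $v(Y)$, orient the two chains so that the first and last vertices have mixed outer sides; this gives $C\theta h$. Such an orientation is impossible only when both outer sides are closed. In that case both ends are $A$, and the bound is $C\theta K(h+Kp^{2/3})$.
\end{proof}

Suppose that $K\eps\le p^{-\tau/2}$ and $\|G^+\|\le p^C$. Part (a), with ends $A$, shows that the remainder in (\ref{expand}) is smaller than any given power of $p^{-1}$ with high probability, once $l_0$ is large. We discard it below. The term $l=1$ has mean $-G(\E F)G$, and Lemma \ref{resum} gives
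\begin{equation}\label{first}
\|G(\E F)G\|\le C\theta^2[GG^*]/p,\qquad[G(\E F)G]\le C\theta^2[A]^2/p.
\end{equation}
This operator has rank at most two.

\section{The resolvent along the sample}\label{a:flow}
\subsection{Statement and preliminary bounds}
Define $\Lambda_s(\zeta)=z(\zeta)D+s\cR\{m(\zeta)\}$ for $0\le s\le1$. By Lemma \ref{fold},
\begin{equation}\label{deriv}
\partial_\zeta\Lambda_s(\zeta)=E_0\zeta D+s\{1+O(|\zeta|)+o(1)\}.
\end{equation}
Fix small constants $c_1\ll c_0$, and let
\[
\Omega_k=\{\zeta=\xi+i\rho:\ r-c_0s_k\le\xi\le c_0,\ \rho_0\le\rho\le c_0\},\qquad d=d_k=|\xi|+s_k.
\]
These sets decrease with $k$. On $\Omega_k$ we have $d\ge r$ and $\im\Lambda_{s_k}(\zeta)\asymp d\rho$. For real $\xi$ in the same range, $\partial_\xi\Lambda_{s_k}\asymp d$. Call time $k$ \emph{early} for $\zeta$ if $|\zeta|+r\le c_1s_k$. We restrict $\zeta$ to a grid of mesh $p^{-10}$ that contains points on the lines $\rho=\rho_0$ and $\xi=c_0$.

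For each $\zeta$, start from $\Lambda^{(0)}=\Lambda_1(\zeta)$ and define
\begin{gather*}
G_k=(H_k-\Lambda^{(k)})^{-1},\qquad m^{(k)}=\av{G_k},\qquad A_k=G_k-m^{(k)}\Pi,\\
\Lambda^{(k+1)}=\Lambda^{(k)}-w_{k+1}(m^{(k)}).
\end{gather*}
The increment $G_{k+1}-G_k$ is then given by (\ref{expand}). This is a discrete form of the random characteristics of von Soosten and Warzel (2019). The use of a moving barrier in (iii) below follows Adhikari and Huang (2020).

\begin{theorem}[Resolvent]\label{flow}
For admissible weights, the following hold with high probability, for all $k$ and all grid points $\zeta\in\Omega_k$.
\begin{enumerate}
\item[(i)] $|m^{(k)}-m(\zeta)|\le p^{-2/3+\delta/2}$. If $k$ is early, then $|m^{(k)}-m(\zeta)|\le p^{-4/3-\delta/5}/s_k$.
\item[(ii)] $[A_k]\le p^{2/3-\delta/4}$.
\item[(iii)] The second largest eigenvalue of $H_k-\Lambda_{s_k}(\xi)$ is negative for all $\xi\in[r-c_0s_k,c_0]$.
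\end{enumerate}
Moreover, $\av{B\{G_k-M(\zeta)\}}\prec p^{-2/3}\|B\|$ for deterministic $B$.
\end{theorem}

We stop the process at the first $k$ at which (i), (ii) or (iii) fails, and show that all three hold at that time with high probability. At $k=0$, the operator $G_0-M(\zeta)$ is bounded and has rank two. Also $\|A_0\|\le C(\|D-I\|+\beta^{-1})$, so $[A_0]\le Cp^{2/3-\tau}$, and $\Lambda_1(\xi)>0$. The claims thus hold at $k=0$.

If (i) holds before time $k$, then (\ref{counter}) gives
\begin{equation}\label{dev}
\|\Lambda^{(k)}-\Lambda_{s_k}(\zeta)\|\le p^{-4/3-\delta/6}+C(|\zeta|+r)p^{-2/3+\delta/2}=o(d\rho),
\end{equation}
and the second term is absent if $k$ is early. Hence $\im\Lambda^{(k)}\asymp d\rho$, and $G_k$ exists. If (i) and (ii) also hold at time $k$, the identity $\im G_k=G_k(\im\Lambda^{(k)})G_k^*$ gives
\begin{equation}\label{ward}
\|G_k\|\le\frac C{d\rho},\qquad\|G_k\|_F^2\le\frac{Cp^2}d,\qquad
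[G_kG_k^*]\le C\,\frac{p\rho+p^{2/3}}{d\rho}\le\frac{Cp^{4/3-\delta}}d.
\end{equation}
The last two bounds hold for $A_k$ as well. Thus $A_k$ is $K$-regular with $K=p^{-\delta/4}$, and Lemma \ref{chain}(a) applies to the ends $G_k$ or $A_k$ with $b^2=Cp^2/d$. We will also use
\[
\sum_j\theta_{j+1}^2/d_j\le C\log p,\qquad\sum_j\theta_{j+1}^2/d_j^2\le C/r.
\]

\subsection{A sharper estimate at early times}
An error in $m^{(k)}$ moves the spectral parameter during all the remaining steps. At early times we therefore need more than Lemma \ref{chain}(a).

\begin{lemma}\label{early}
Suppose that (i)--(iii) hold up to time $k$, and that $k$ is early for $\zeta$. Put $s=s_k$, $x=sp^{2/3}$ and $B=G_k\Pi_\alpha G_k$. For chains built from $A_k$ and the next observation,
\[
\tr(B\cC)\prec s^{-2}\eps x^{1/4}\quad(l=1),\qquad
\tr(B\cC)\prec s^{-2}\eps^2p^{-\delta/4}\quad(l\ge2).
\]
\end{lemma}

\begin{proof}
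The largest eigenvalue of $H_k-\Lambda_s(0)$ is at least $\beta-C$. By (iii) at $\xi=-c_0s/2$ and (\ref{deriv}), the others are at most $-cs^2$. For small $c_1$, the resolvents at all parameters within $Cc_1s^2$ of $\Lambda_s(0)$ therefore differ from each other by bounded invertible factors. Applying (\ref{ward}) at a grid point next to $ic_1s$, we find that all of them satisfy
\begin{equation}\label{gap}
\|G\|\le Cs^{-2},\qquad\|G\|_F^2\le Cp^2/s,\qquad[GG^*]\le C(ps+p^{2/3})s^{-2}.
\end{equation}

Write $B^\circ=B-\av B\Pi$, and use the same notation for other operators. Then $[B^\circ]\le C[B]$. We first show that
\begin{equation}\label{Bcirc}
[B^\circ]\le Cp^{2/3}s^{-2}.
\end{equation}
Let $G(\zeta')=\{H_k-\Lambda_s(\zeta')\}^{-1}$ for $|\zeta'|\le2c_1s$. By (\ref{dev}), its parameter is within $Cs\rho_0$ of some $\Lambda^{(k)}$ or its conjugate. Thus (ii), (\ref{cs}) and (\ref{gap}) give $[G(\zeta')^\circ]\le Cp^{2/3}$. For $G=G(\zeta)$, Cauchy's estimate yields
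\[
[\{G(s^{-1}\partial_\zeta\Lambda_s)G\}^\circ]\le Cp^{2/3}s^{-2}.
\]
The pair $\iota=(1,-1)$ anticommutes with $H_k$ and commutes with $\Lambda_s$. Hence $2G\iota\Lambda_sG=-G\iota-\iota G$, and $[(G\iota\Lambda_sG)^\circ]\le Cp^{2/3}$.

Up to errors of norm $Cp^{-1/3}$, the operators $s^{-1}\partial_\zeta\Lambda_s$ and $\iota\Lambda_s$ are pairs. The first is close to $(1,1)$. The second is close to a real pair whose entries have opposite signs and are of order one. They therefore span $\mathbb C^2$ with bounded coefficients. The errors contribute $Cp^{-1/3}[GG^*]\le Cp^{2/3}s^{-2}$. Passing from a block identity to $\Pi_\alpha$ contributes $[Ge_\alpha e_\alpha'G]\le Cp^{1/3}$. Passing from $G$ to $G_k$ contributes $Cs\rho_0\|G\|[GG^*]\le Cp^{2/3}s^{-2}$. This proves (\ref{Bcirc}).

We now have two bounds for $\tr(B\cC)$. The first comes from Lemma \ref{chain}(a):
\begin{equation}\label{bA}
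\tr(B\cC)\prec s^{-2}x\,\eps^{l+l_1}p^{-l_1/6}.
\end{equation}
For the second, put $u=x^{-1/2}+p^{-1/6-\delta/4}$, so that $\|A_k\|_\star\le Cp^{4/3}u$. By (\ref{gap}), (\ref{Bcirc}) and Lemma \ref{chain}(d),
\begin{equation}\label{bB}
\tr(B^\circ\cC)\prec s^{-2}(x^{-1/2}+p^{-1/6})u^{l-1}\eps^{l+l_1}p^{l_1/6}.
\end{equation}

It remains to treat $\av B\Pi$, where $|\av B|\le C/s$. For $l=1$ its contribution vanishes by Lemma \ref{resum}. For $l\ge2$, use cyclicity of the trace to form the product $F_l\Pi_{\alpha'}F_1$. This product is a pair of size $O(\theta^2)$ plus terms of total weight $O(\theta^2p^{-1/2})$. Apply Lemma \ref{chain}(d) to the latter. The pair contributes $O(\theta^2)$ if $l=2$, since $\av{A_k}=0$. If $l\ge3$ it contributes $O_\prec(\eps^l/s)$, by Lemma \ref{chain}(a) with ends $A_k$. With $l_2=\min(l_1,l-2)$, we obtain
\begin{equation}\label{bC}
\tr(\av B\Pi\cC)\prec s^{-1}\eps^lp^{(l_2+1)/6}u^{l-1}+s^{-2}\eps^2p^{-\tau}\qquad(l\ge2).
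\end{equation}
The last term is small enough, and we omit it.

If $x\ge p^{1/3}$, then $u\le2p^{-1/6}$ and $sp^{1/6}u\le2p^{-\delta/4}$. Both (\ref{bB}) and (\ref{bC}) are then at most $Cs^{-2}\eps^lp^{-\delta/4}$.

If $x\le p^{1/3}$, then $u\asymp x^{-1/2}$ and $sp^{1/6}\le x^{-1/2}$. Both bounds are then at most $Cs^{-2}\eps^lp^{l_1/6}x^{-l/2}$. This suffices for $l_1=0$, because $x\ge p^{10\delta}$. For $l_1\ge1$, its geometric mean with (\ref{bA}) is at most $Cs^{-2}\eps^{l+1/2}x^{1/2-l/4}$, which also suffices.
\end{proof}

\subsection{Proof of Theorem \ref{flow}}
\begin{proof}
We split each stopped increment into its conditional mean and a martingale difference, and apply (\ref{freed}).

\medskip\noindent\textbf{Traces.}
Let $\|B\|\le1$. By Lemma \ref{chain}(a) and (\ref{first}), the increments of $\av{BG_k}$ are $O_\prec\{\theta/(pd)\}$, with conditional means $O_\prec(\theta^2p^{-2/3}/d)$. Their sum is $O_\prec(p^{-2/3})$. This proves the first part of (i) and the last statement of the theorem.

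At early times, Lemma \ref{early} and (\ref{first}) show that the increments of $m^{(k)}$ are $O_\prec(\theta p^{-3/2}s^{-7/4})$, with conditional means $O_\prec(\theta^2p^{-4/3-\delta/4}s^{-2})$. Their sum up to time $k$ is
\[
O_\prec\big(p^{-3/2}s_k^{-5/4}+p^{-4/3-\delta/4}s_k^{-1}\big)=O_\prec\big(p^{-4/3-\delta/4}/s_k\big),
\]
since $s_k\ge r$. This proves the second part of (i).

\medskip\noindent\textbf{Reshaped norms.}
Apply Lemma \ref{chain}(c) with $K=p^{-\delta/4}$. By (\ref{ward}), the quantities $h$ there satisfy $\sum\theta^2h^2\le Cp^{4/3-\delta}\log p$. Together with (\ref{first}), this gives $[G_k-G_0]\prec p^{2/3-\delta/2}$. Since $n|m^{(k)}-m^{(0)}|\le p^{1/2}$, claim (ii) follows.

\medskip\noindent\textbf{The barrier.}
By (\ref{bvh}), applied after truncating $\|X_j\|$, we have $\|\sum_{j\le k}\theta_jZ_j\|\le(1-s_k)^{1/2}E_0+o(1)$ with high probability. Up to $o(1)$, $\Lambda_s(0)$ is the positive pair $(E_0-s\kappa^{-1/2},E_0-s\kappa^{1/2})$. The product of its entries is $(1-s)E_0^2+s^2$. Since $\Lambda_s(c_0)\ge\Lambda_s(0)+c$, the operator $\sum_{j\le k}\theta_jZ_j-\Lambda_{s_k}(c_0)$ is negative definite. The term with $\beta$ adds at most one positive eigenvalue, so (iii) holds at $\xi=c_0$. By continuity, it suffices to show that $H_k-\Lambda_{s_k}(\xi)$ is invertible throughout the interval in (iii).

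Fix $\xi$ and take the nearest grid point to the right of $\xi+i\rho_0$. Put $\Delta=p^\delta\rho_0$. Let $k_0$ be the last index with $s_{k_0}\ge s_k+\Delta$, or zero if there is none. Between $k_0$ and $k$, $d$ changes by a factor $1+o(1)$, and $\|\Lambda^{(j)}-\Lambda_{s_j}(\xi)\|\le Cd\rho_0$. If $k_0>0$, then $\xi$ exceeds the barrier at time $k_0$ by at least $c_0\Delta$. Thus (iii) at time $k_0$ and (\ref{deriv}) give $\|G_{k_0}\|\le C/(d\Delta)$. This bound is trivial if $k_0=0$.

Use Lemma \ref{chain}(a),(b) with $g\le Cp^{2/3}/d$, together with (\ref{first}). They give
\[
\|G_k-G_{k_0}\|\prec\frac{p^{2/3}}d\Big\{p^{-\tau}+\Big(\frac\Delta d\Big)^{1/2}+\frac\Delta d\Big\}\le\frac{Cp^{-2\delta}}{d\Delta}.
\]
Hence $\|G_k\|\le C/(d\Delta)$. Since $\rho_0=o(\Delta)$, a Neumann series shows that $H_k-\Lambda_{s_k}(\xi)$ is invertible.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{a:tw}
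Let $\cN(z)$ be the number of positive eigenvalues of $H_J-zD$. We need the joint limiting law of $\cN(z)$ at finitely many points $z=E+O(p^{-4/3})$.

We first record a consequence of Theorem \ref{flow}. Suppose that $s_k\le1/T$, that $\Lambda=\Lambda'$ is within $Cr^2$ of $\Lambda_{s_k}(0)$, and that $G=(H_k-\Lambda)^{-1}$ has norm at most $p^{4/3+C\delta}$. Take $G_k$ at a grid point next to $r+ir$. The resolvent identity gives $G=G_kB_1$ and $G-G_k=G_kB_2G_k$, with $\|B_1\|\le p^{C\delta}$ and $\|B_2\|\le p^{-4/3+C\delta}$. By (\ref{cs}) and (\ref{ward}),
\begin{equation}\label{apriori}
G-m_*\Pi\text{ is }p^{C\delta}\text{-regular},\qquad\av{B(G-M_*)}\prec p^{-2/3+C\delta}\|B\|
\end{equation}
for deterministic $B$. The same comparison shows that the eigenvalues $\lambda$ of $D^{-1/2}H_JD^{-1/2}$ satisfy
\begin{equation}\label{count}
\sum_\lambda|\lambda-E-ir^2|^{-2}\le Cp^2/r\le p^{8/3}.
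\end{equation}

\subsection{Replacing part of the sample by a Gaussian matrix}
We use Green function comparison, as in Erd\H os, Yau and Yin (2012). Put $\ell=p^{-4/3-\delta}$, $\eta=p^{-4/3-50\delta}$ and $z_+=E+2E_0r^2$. Define
\[
\Xi(z)=\frac1\pi\int_z^{z_+}\im\tr\big[D\{H_J-(y+i\eta)D\}^{-1}\big]\,dy.
\]
By (iii), only the largest eigenvalue exceeds $z(r)$, and it tends to infinity. If $|\lambda-z|\ge\ell$, the contribution of $\lambda$ to $\Xi(z)$ differs from the indicator of $[z,z_+]$ by at most $C\eta\ell^{-1}r^4|\lambda-E-ir^2|^{-2}$. By (\ref{count}),
\begin{equation}\label{sandwich}
\cN(z+\ell)-o(1)\le1+\Xi(z)\le\cN(z-\ell)+o(1).
\end{equation}

Let $\Xi$ be the vector of these quantities at finitely many $z$, and let $f$ be bounded with three bounded derivatives. We claim that replacing one weight $\theta$ by two weights $\theta/\sqrt2$, while keeping the weights admissible, changes $\E f(\Xi)$ by $O(\eps^2p^{-\tau+C\delta})$.

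Put the affected terms last. At the corresponding times $k$, define $\Xi$ with the resolvents
\[
G=\{H_k-(y+i\eta)D-s_k\cR(m_*)\}^{-1},
\]
which satisfy (\ref{apriori}). Expand one step by (\ref{expand}), with $m=m_*$ and $A=G-m_*\Pi$. By (\ref{counter}), using $w(m_*)$ in place of $\theta^2\cR(m_*)$ changes the next resolvent by at most $\eps^2p^{4/3-\tau+C\delta}$ in trace norm.

The interval of integration has length $O(r^2)$. By Lemma \ref{chain}(a), a chain therefore contributes $O_\prec(p^{Cl\delta}\eps^{l+l_1})$ to $\Xi$. By Lemma \ref{chain}(d), a chain without single insertions gains a further factor $\theta$ if some $F^o$ is replaced by $F^o-\theta Z$. The mean of the term $l=1$ is negligible by (\ref{first}). Taylor's formula, now averaged over the singular values too, gives
\[
\E f(\Xi^+)-f(\Xi)=\theta^2\mathcal L(G)+O(\eps^2p^{-\tau+C\delta}).
\]
Here $\Xi^+$ is the value after the step, $\Xi_1=\pi^{-1}\int\im\tr(GDGZ)\,dy$, and
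\[
\mathcal L(G)=\nabla f(\Xi)\cdot\frac1\pi\int\im\E\tr(GDGZAZ)\,dy+\frac12\E\,\nabla^2f(\Xi)(\Xi_1,\Xi_1).
\]
The covariance of $Z$ gives $\E|\tr BZ|^2\le C\|B\|_F^2/N$. It also shows that $|\E\tr(BZAZ)|$ is at most $CN^{-1}(\|A\|_F+\max_\alpha|\tr A_{\alpha\alpha}|)$ times the trace norm of $B$. By Lemma \ref{chain}(a), one step changes $G$ in Frobenius norm, and changes its block traces, by $O_\prec(\eps p^{4/3+C\delta})$. It therefore changes $\theta^2\mathcal L(G)$ by $O_\prec(\eps^3p^{C\delta})$. Two half steps thus have the same effect as one full step, up to the claimed error.

Start with equal weights and split the last $Tt_0$ of them in $O(\log p)$ rounds. Each round costs $O(t_0p^{2/3-\tau+C\delta})$, so the total cost is $o(1)$. The split part becomes a normalized sum of identically distributed matrices, whose number is as large a power of $p$ as we wish. By the multivariate central limit theorem in Wasserstein distance, it can be coupled with a Gaussian matrix to within $o_p(p^{-10})$. We then restore the $(e_1,e_2)$ entry of this Gaussian matrix. The entry is $o_p(r^2)$, and its effect on the eigenvalues is negligible, as in Section \ref{a:out}. By (\ref{sandwich}), it suffices to prove the theorem for
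\[
H^g=\bar H+t_0^{1/2}W,\qquad\bar H=\beta(e_1e_2'+e_2e_1')+T^{-1/2}\sum_{j\le(1-t_0)T}Z_j.
\]
Here $W$ has zero diagonal blocks, and its off-diagonal block has independent $N(0,1/N)$ entries. Bounds (\ref{apriori}) and (\ref{count}) hold for $H^g$ with probability $1-o(1)$.

\subsection{Adjusting the variance of the Gaussian part}
After conjugation by $D^{-1/2}$, the Gaussian entries have unequal variances. To remove this, put
\[
\tilde D=\Lambda_{t_0}(0)/E,\qquad t_1=(1+p^{-1/3})t_0,\qquad H^a=\bar H+t_1^{1/2}\tilde D^{1/2}W\tilde D^{1/2}.
\]
Then $\|\tilde D-I\|\le Cp^{-1/3-\tau}$. Work in an eigenbasis of $\tilde D$, with eigenvalues $\tilde d_i$. The operator $H^a$ has the law of $H^g+B_1$, where $(B_u)_{0\le u\le1}$ is an independent symmetric matrix Brownian motion with zero diagonal blocks. The entries of its off-diagonal block have variance rates
\[
\nu_{ij}=(t_1\tilde d_i\tilde d_j-t_0)/N\in[0,p^{-3+C\delta}].
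\]
Write $\av G_+=(P^{-1}\tr G_{11},Q^{-1}\tr G_{22})$ and $\cS_0(G)=t_1\tilde D\,\cS(\av{\tilde DG}_+)-t_0\cS(\av G_+)$.

By (\ref{count}), we may move a given $z$ by at most $\ell$, in a way that depends only on $H^g$, so that its distance to the spectrum is at least $p^{-4/3-C\delta}$. Define
\[
\mathcal G_u=\Big\{H^g+B_u-zD+\int_0^u\cS_0(\mathcal G_v)\,dv\Big\}^{-1}.
\]
By (\ref{apriori}), $\|\mathcal G_0\|_F\le b=p^{4/3+C\delta}$. It\^o's formula gives $d\mathcal G=-\mathcal G\,dB\,\mathcal G+\mathcal G(\nu\circ\mathcal G)\mathcal G\,du$, where $\circ$ is the entrywise product. Stop when $\|\mathcal G_u\|_F=2b$, and put $\bar\nu=\max\nu_{ij}$. The martingale part is $O_p(\bar\nu^{1/2}b^2)$ and the drift is $O(\bar\nu b^3)$. This holds in Frobenius norm and for the trace against any fixed bounded operator. Since $\bar\nu b^2\to0$, the process is not stopped with probability $1-o(1)$. The number of positive eigenvalues of $\mathcal G_u$ is then constant in $u$.

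The operator $\cS_0(G)$ is a sum of a bounded number of terms. Each is an operator of norm $O(t_0p^{-1/3})$ times a normalized trace of $G$ against a bounded deterministic operator. By (\ref{apriori}), $\cS_0(\mathcal G_u)=\cS_0(M_*)+o_p(p^{-4/3})$. With the pair $y=t_1\cS(\av{\tilde DM_*})$, it follows that
\[
\mathcal G_1^{-1}=H^g+B_1-(z-y)\tilde D+o_p(p^{-4/3}).
\]
Let $Y_0$ be the off-diagonal block of $\tilde D^{-1/2}\bar H\tilde D^{-1/2}$. Put $Y_a=Y_0+t_1^{1/2}W_{12}$ and $\psi(z)=(z-y_1)(z-y_2)$. We have shown that, up to shifts $o_p(p^{-4/3})$ of the thresholds, the counts $\cN(z)$ for $H^g$ have the joint law of the numbers of eigenvalues of $Y_aY_a'$ above $\psi(z)$.

\subsection{The limiting distribution}
Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $Y_0Y_0'$, and let $m_0$ be the Stieltjes transform of their empirical distribution. Define
\[
b(\omega)=1-t_1N^{-1}(P+1)m_0(\omega),\qquad\Phi(\omega)=\omega b(\omega)^2+t_1N^{-1}(Q-P)b(\omega).
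\]
The rectangular free convolution that describes $Y_aY_a'$ has Stieltjes transform $m_0(\omega)/b(\omega)$ at the point $\Phi(\omega)$. We use the following result, stated in our normalization.

\begin{lemma}[Ding and Yang, 2022a, Theorem V.3; 2022b, Section 3]\label{dy}
Let $Y_0$ be deterministic, with $a_2\asymp1$ and $a_2+c\le a_1\le p^C$. Let $N^{-2/3}\le\eta_*\le N^{-c}t_1^2$ and $t_1\le N^{-c}$. Suppose that for $0\le x\le c$ and $\eta\le10$,
\begin{align*}
\im m_0(a_2-x+i\eta)&\asymp(x+\eta)^{1/2}&&\text{if }\eta\ge\eta_*+(\eta_*x)^{1/2},\\
\im m_0(a_2+x+i\eta)&\asymp\eta(x+\eta)^{-1/2}&&\text{if }\eta\ge\eta_*.
\end{align*}
Then the free convolution has an edge $\lambda_+$, equal to the value of $\Phi$ at its unique critical point just to the right of $a_2$. Its density at $\lambda_+-x$ is asymptotic to $\pi^{-1}\varpi x^{1/2}$ as $x\downarrow0$, for some $\varpi\asymp1$. The variables $(\varpi P)^{2/3}\{\lambda_{1+j}(Y_aY_a')-\lambda_+\}$, $j\le j_0$, have the joint limiting law of the largest rescaled eigenvalues of the Gaussian orthogonal ensemble.
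\end{lemma}

We check the assumptions conditionally on $\bar H$. Apply Theorem \ref{flow}, at its final time, to $(1-t_0)^{-1/2}\bar H$, with $(1-t_0)T$ equal weights and with $\tilde D$ in place of $D$. Together with (\ref{dev}), it gives a number $\bar a\asymp1$ such that $a_2\le\bar a+Cr^2$ and
\[
\im m_0(\omega)\asymp\im(\omega-\bar a)^{1/2}.
\]
This holds whenever $|\omega-\bar a|\le c$ and the real and imaginary parts of the square root are at least $Cr$ and $C\rho_0$. For $\omega=\bar a+x+i\eta$ with $x\ge Cr^2$ and $\eta\le x$, the last restriction can be dropped. Indeed, no eigenvalue is within $x/2$, so $\eta^{-1}\im m_0$ is comparable with its value at $\eta=x$.

Next let $x=L r^2$ and $\eta=CL^{1/2}r^2$, with $L$ a large constant. If $a_2<\bar a-2x$, then
\[
\im m_0(\bar a-x+i\eta)\le C(\eta/x)\im m_0(\bar a-x+ix),
\]
which contradicts the preceding display. Thus $|a_2-\bar a|\le Cr^2$. The assumptions follow with $\eta_*=p^\delta r^2$; for $\eta\ge c$ they hold because a positive fraction of the eigenvalues is bounded.

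It remains to identify $\lambda_+$ and $\varpi$. For $|\zeta|\le c_1t_0/2$, define the pair
\[
w=z(\zeta)+t_0\big[\cR\{m(\zeta)\}-\cR(m_*)\big].
\]
Then $w\tilde D=\Lambda_{t_0}(\zeta)+O(t_0^2p^{-1/3})$. Now use Theorem \ref{flow} for the original equal weights, at the time with $s_k=t_0$, which is early. By (\ref{dev}) and (\ref{gap}),
\begin{equation}\label{precise}
\av{\tilde D(\bar H-w\tilde D)^{-1}}_+=\av{\tilde DM_*}+m(\zeta)-m_*+O(p^{-4/3-\delta/6}/t_0).
\end{equation}
Here the identity part of $\tilde D$ is handled by (i), and $\tilde D-I$ by the last statement of that theorem. This proves (\ref{precise}) for $|\im\zeta|\ge\rho_0$. By (\ref{gap}), the error is analytic and polynomially bounded on the whole disc. The excluded arcs of its boundary have relative length $O(p^{-19\delta})$. Subharmonicity of the logarithm of the error therefore extends (\ref{precise}) to all $|\zeta|\le c_1t_0/4$.

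By the Schur complement formula, $\Phi(w_1w_2)$ is the product of the two entries of
\[
w-t_1\cS\big(\av{\tilde D(\bar H-w\tilde D)^{-1}}_+\big).
\]
By (\ref{precise}), this pair is $z(\zeta)-y+o(p^{-4/3})$. Hence
\[
\Phi(w_1w_2)=\psi\{z(\zeta)\}+o(p^{-4/3}).
\]
For real $\zeta$ near zero, $w_1w_2$ is increasing, and it exceeds $a_2$ by (iii). Cauchy's estimate shows that $\Phi(w_1w_2)$ has a critical point at some $\zeta=o(t_0)$. The critical value is $\lambda_+=\psi(E)+o(p^{-4/3})$, and the second derivative in $\zeta$ is $2E_0^2+o(1)$.

The first entry on the left of (\ref{precise}) is $(1+P^{-1})w_2m_0(w_1w_2)$. The derivative of $m_0/b$ in $\zeta$ is therefore $(\kappa E_0)^{-1}+o(1)$. It follows that $\varpi=(\kappa E_0^2)^{-1}+o(1)$, and so
\[
(\varpi P)^{-2/3}\sim E_0^{4/3}N^{-2/3}=\sigma/N.
\]
Finally, $\psi(z)-\psi(E)\sim z^2-E^2$ for $z=E+O(p^{-4/3})$. Lemmas \ref{fold} and \ref{dy} complete the proof of Theorem \ref{main}.\qed

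\section{Proof of Theorem \ref{sharp} and of the results in Section \ref{s:size}}\label{a:rest}
\subsection{Proof of Theorem \ref{sharp}}
Let $\chi=\sum_t\|X_t\|_F^2$, a chi-squared variable with $Tpq$ degrees of freedom. Since $\lambda_2$ is homogeneous of degree four in the data, $\lambda_2/\chi^2$ is independent of $\chi$. The density of $\log\chi$ is at most $C(Tpq)^{1/2}$. Conditioning on $\lambda_2/\chi^2$ gives, for fixed $x>0$,
\[
\Pr(|\lambda_2/\mu_p-1|\le xp^{-4/3})\le Cx(Tpq)^{1/2}p^{-4/3}\longrightarrow0.
\]
This proves the theorem.\qed

\subsection{Proof of Lemma \ref{est}}
Write $S=(Tq)^{-1}\sum_tY_tY_t'=\Sigma_U+\Delta$. This is a weighted sum of $Tq$ independent matrices $yy'$ with $y\sim N(0,\Sigma_U)$. The weights are the eigenvalues of $\Sigma_V$ divided by $Tq$. Therefore
\[
\E\Delta=0,\qquad\E\Delta^2=\frac{1+v_2}{Tq}(p\Sigma_U+\Sigma_U^2),\qquad p^{-1}\E\tr\Delta^3=O(T^{-2}).
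\]
Using $\tr(\Sigma_U-I)=0$, we obtain
\[
p^{-1}\E\tr(S-I)^2=u_2+\frac p{Tq}+o(p^{-4/3}),\qquad p^{-1}\E\tr(S-I)^3=u_3+o(p^{-4/3}).
\]
By the Gaussian Poincar\'e inequality, both statistics have standard deviation $O\{(Tpq)^{-1/2}\}=o(p^{-4/3})$. The same argument applies to the columns. Finally, $\hat c=1+O_p\{(Tpq)^{-1/2}\}$. The normalization therefore changes these statistics, and $\lambda_2/N$, by $o_p(p^{-4/3})$.\qed

\subsection{Proof of Theorem \ref{null}}
We use the spectral error bound of Franks, Oliveira, Ramachandran and Walter (2021) for the matrix normal model. For $p\asymp q$ and $T_0\ge C\log^2p$, it states that with probability $1-O(e^{-cp})$ the maximum likelihood estimators exist and, suitably scaled, satisfy
\[
\|\Sigma_U^{1/2}\hat\Sigma_U^{-1}\Sigma_U^{1/2}-I\|+\|\Sigma_V^{1/2}\hat\Sigma_V^{-1}\Sigma_V^{1/2}-I\|\le CT_0^{-1/2}\log p.
\]
The constants do not depend on the factors. Condition on a pilot sample in this event. Up to a scalar, which Step 2 removes, the whitened data satisfy Condition \ref{c1} with $\tau/2$ in place of $\tau$. Theorem \ref{main} and Lemma \ref{est} hold along every sequence satisfying that condition, hence uniformly.\qed

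\subsection{Proof of Theorem \ref{alt}}
We may take the whitened observations to have covariance $\Omega$. Their operator norms are $O(p^{1/2})$ outside an exponentially unlikely event. The matrix Bernstein inequality then gives $\hat c\to1$, $\hat u_j\to0$ and $\hat v_j\to0$. Thus $\hat\mu/N=E_0^2+o_p(1)$.

Write $\{T/(2N)\}^{1/2}\hat R=S_0+S$, where $S_0$ is the mean, before multiplication by $\hat c$. A linear functional of $S$ is a sum of centered quadratic forms in vectors with covariance $\Omega$. Hence the covariance operator of the entries of $S$ lies between $\{1\pm o(1)\}N^{-1}I$. By (\ref{bvh}), $\|S\|=O_p(1)$. The first singular value of $S_0$ tends to infinity, and the second is eventually at least a constant $h>1$.

Compress $S_0+S$ to the orthogonal complements of the leading singular vectors of $S_0$. By (\ref{bvh}), its norm is within $o_p(1)$ of the expected norm of the corresponding Gaussian model. By Jensen's inequality and orthogonal invariance, this expectation is at least $\E\|hxy'+W_{12}\|-o(1)$, where $x,y$ are unit vectors. For $h>1$, Benaych-Georges and Nadakuditi (2012) show that
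\[
\|hxy'+W_{12}\|^2=(h^2+\kappa)(h^2+\kappa^{-1})/h^2+o_p(1)=E_0^2+(h-h^{-1})^2+o_p(1).
\]
Now take the $2\times2$ compression of $S_0+S$ to the leading singular vectors of $S_0$ and those of the preceding compression. Its first diagonal entry tends to infinity and its off-diagonal entries are $O_p(1)$. Its second diagonal entry exceeds $E_0+c$ with probability tending to one. Its smaller singular value therefore exceeds $E_0+c/2$ with probability tending to one, and so does the second singular value of $S_0+S$. Since $\sigma=o(N)$, we conclude that $\mathcal T\to\infty$.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adhikari, A., Huang, J. (2020). Dyson Brownian motion for general $\beta$ and potential at the edge. \emph{Probab. Theory Related Fields} 178, 893--950.

Aubrun, G., Nechita, I. (2012). Realigning random states. \emph{J. Math. Phys.} 53, 102210.

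Benaych-Georges, F., Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 120--135.

Brailovskaya, T., van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 1734--1838.

Collins, B., \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 773--795.

Ding, X., Yang, F. (2022a). Tracy--Widom distribution for heterogeneous Gram matrices with applications in signal detection. \emph{IEEE Trans. Inform. Theory} 68, 6682--6715. arXiv:2008.04166.

Ding, X., Yang, F. (2022b). Edge statistics of large dimensional deformed rectangular matrices. \emph{J. Multivariate Anal.} 192, 105051. arXiv:2009.00389.

Erd\H os, L., Yau, H.-T., Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 1435--1515.

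Franks, C., Oliveira, R., Ramachandran, A., Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gonz\'alez-Guill\'en, C. E., Junge, M., Nechita, I. (2018). On the spectral gap of random quantum channels. arXiv:1811.08847.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. (2023). A test for Kronecker product structure covariance matrix. \emph{J. Econometrics} 233, 88--112.

Hastings, M. B. (2007). Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 032315.

Huang, J., Landon, B., Yau, H.-T. (2020). Transition from Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 48, 916--962.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 295--327.

Lancien, C., Oliveira Santos, P., Youssef, P. (2023). Limiting spectral distribution of random self-adjoint quantum channels. arXiv:2311.12368.

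Lancien, C., Youssef, P. (2023). A note on quantum expanders. arXiv:2302.07772.

Landon, B., Yau, H.-T. (2017). Edge statistics of Dyson Brownian motion. arXiv:1712.03881.

Lee, J. O., Schnelli, K. (2018). Local law and Tracy--Widom limit for sparse random matrices. \emph{Probab. Theory Related Fields} 171, 543--616.

Lu, N., Zimmerman, D. L. (2005). The likelihood ratio test for a separable covariance matrix. \emph{Statist. Probab. Lett.} 73, 449--457.

Masak, T., Mayrhofer, M., Radoji\v ci\'c, U. (2026). Testing covariance separability in high dimensions. arXiv:2607.08388.

Mingo, J. A., Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262, 2272--2288.

Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. \emph{Phys. Rev.} 156, 809--813.

Sung, B., Hoff, P. D. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

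Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 262--270.

Tsiligkaridis, T., Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. \emph{IEEE Trans. Signal Process.} 61, 5347--5360.

Van Loan, C. F., Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, Kluwer, 293--314.

Virta, J., Matsuda, T. (2026). Asymptotic testing of covariance separability for matrix elliptical data. arXiv:2601.16684.

von Soosten, P., Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24.

Yu, L., Xie, J., Zhou, W. (2023). Testing Kronecker product covariance matrices for high-dimensional matrix-variate data. \emph{Biometrika} 110, 799--814. arXiv:2105.12975.
}

\end{document}
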